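# SHARP ROW BOUNDS FOR DIMENSION REDUCTION BY ONE RANDOM PERMUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan, Do and Tran reduce the dimension of a signal in $\mathbb R^N$ by permuting it at random, applying a fast transform, and sampling the output uniformly. For the FFT, the DCT and the Walsh–Hadamard transform, we determine up to constants how many rows this operator needs. To preserve a $d$-dimensional subspace with distortion $\epsilon\le 1/4$ and failure probability $\delta\le 1/4$, the answer is
$$\min\Big\{N,\ \epsilon^{-2}\Big(d+\log\frac1\delta+\frac{\log^2(1/\delta)}{\log(eN/d)}\Big)\Big\}.$$
The upper bound holds for every unitary transform with a constant first row and entries $O(N^{-1/2})$. For $Q\ge N$ points and success probability $1-1/Q$, Gan, Do and Tran proved the bound $O(\epsilon^{-2}\log^3Q)$ and conjectured $O(\epsilon^{-2}\log Q)$. For the three transforms above, the true order is $\min\{N,\epsilon^{-2}\log^2Q/\log N\}$.

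***Index Terms***— Random permutation, dimension reduction, subspace embedding, Johnson–Lindenstrauss lemma, lower bound.

## 1. INTRODUCTION

A random $M\times N$ matrix $\Phi$ is useful for dimension reduction if it can be applied quickly and nearly preserves lengths. Call $\Phi$ a *$(d,\epsilon,\delta)$-embedding* if, for each fixed $d$-dimensional subspace $V\subset\mathbb R^N$, with probability at least $1-\delta$,
$$(1-\epsilon)\|x\|^2\le\|\Phi x\|^2\le(1+\epsilon)\|x\|^2\quad\text{for all }x\in V.$$
The case $d=1$ underlies the Johnson–Lindenstrauss (JL) lemma [2]. Write $p=\log(1/\delta)$. For $\epsilon,\delta\le1/4$, every such embedding has
$$M=\Omega\big(\min\{N,\epsilon^{-2}(d+p)\}\big)\tag{1}$$
[3, 4]. A Gaussian matrix or the identity attains this order.

Fast constructions began with Ailon and Chazelle [5], who placed random signs before a Hadamard transform. Krahmer and Ward [6] related such maps to restricted isometries. With uniform sampling of the output, Tropp's analysis [7] gives $M=O(\epsilon^{-2}(d+p+\log N)(p+\log d))$, and a factor $\log d$ is unavoidable. Chenakkod *et al.* [8] removed that factor by replacing the sampling with a sparse random matrix. Recently, Yang [10] reached $O(\epsilon^{-2}d)$ rows at $\delta=0.01$ using two Hadamard transforms and two layers of signs. Chiclana [9] obtained the optimal JL dimension in a restricted range using two transforms, signs and a permutation.

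We study the sampling-based operator of Gan, Do and Tran [1], which has one transform and no signs:
$$\Phi=\begin{bmatrix}1&0\\0&\sqrt{\tfrac{N-1}{M-1}}\,\mathbf S\end{bmatrix}FP,\qquad 2\le M\le N.\tag{2}$$
Here

- $P$ is a uniformly random permutation matrix;
- $F$ is unitary, its first row is constant, and $|F_{ij}|^2\le c_0/N$;
- $\mathbf S$ keeps $M-1$ of the last $N-1$ coordinates, chosen uniformly and independently of $P$.

Put
$$L=\log(eN/d),\qquad K=p/L,\qquad D=d+p+pK.\tag{3}$$
We prove that order $\min\{N,\epsilon^{-2}D\}$ rows suffice for every such $F$. This many are necessary for the FFT, the Type-II DCT and the Walsh–Hadamard transform (WHT).

In particular, one permutation and one transform give $O(\epsilon^{-2}d)$ rows even at $\delta=e^{-\sqrt{dL}}$. The case $d=1$ settles the conjecture in Section 4 of [1]. At the success probability $1-1/Q$ used there, the conjecture is true for $Q\le N^{O(1)}$ and false in general.

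Section 2 develops the probabilistic tools. Section 3 states the main theorem and proves the upper bound. Section 4 gives the matching examples, and Section 5 concludes.

## 2. CONCENTRATION INEQUALITIES FOR PERMUTATION AND SAMPLING

Constants, including those in $\lesssim$, depend only on $c_0$ unless stated otherwise. We assume that $N$ exceeds such a constant. Unmarked norms are Euclidean or operator norms, and $\|Z\|_{L_r}=(\mathbb E\|Z\|^r)^{1/r}$ for $r\ge1$. Thus $\|Z\|\le e\|Z\|_{L_r}$ with probability at least $1-e^{-r}$. We write $Pe_j=e_{\pi(j)}$, and $\omega_j$ denotes independent random signs.

Besides symmetrization, decoupling, Dudley's bound and the scalar and matrix Bernstein inequalities, we use three published results.

- **Talagrand's inequalities** [11]. Let $Z=\sum X_j$ be a sum of independent centered vectors of norm at most $b$ in a normed space. Suppose $\sum\mathbb E|\varphi(X_j)|^2\le\sigma^2$ for all functionals $\varphi$ of norm one. Then
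$$\|Z\|_{L_r}\lesssim\mathbb E\|Z\|+\sigma\sqrt r+br.\tag{4}$$
If $X_j=\omega_jx_j$ with $x_j$ fixed, the last term can be omitted.
- **The chaos bound** [12, Theorem 3.5]. For a set of matrices $G$ with Dudley entropy integral $\mathcal J$ in operator norm,
$$\big\|\sup_G\|G\omega\|\big\|_{L_r}\lesssim\sup_G\|G\|_F+\mathcal J+\sqrt r\sup_G\|G\|.\tag{5}$$
- **Convex concentration** [13, Theorem 3.1]. If $v\in[-1,1]^N$ and $\varphi$ is convex and 1-Lipschitz, then
$$\mathbb P\{|\varphi(Pv)-\mathbb E\varphi(Pv)|\ge t\}\le2e^{-ct^2}.\tag{6}$$

Our first lemma is a comparison of the kind studied by Dümbgen [14].

**Lemma 1.** *Let $x_{jl}$, $1\le j,l\le N$, be vectors in a normed space with $\sum_{j,l}x_{jl}=0$. Let $I_j$ be independent and uniform on $[N]$. Then*
$$\Big\|\sum_jx_{j\pi(j)}\Big\|_{L_r}\le8\Big\|\sum_j\omega_jx_{jI_j}\Big\|_{L_r}.$$

*Proof.* Set $\pi(j)=I_j$ whenever the value $I_j$ occurs only once, and complete $\pi$ by a uniform bijection. The joint law is invariant under relabeling the domain and the range. Hence $\pi$ is uniform, and
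$$\mathbb P\{I_j=l\mid\pi\}=\lambda1_{l=\pi(j)}+(1-\lambda)/N$$
for some number $\lambda$. Since $\mathbb P\{I_j=\pi(j)\}\ge1/e$, we have $\lambda\ge1/4$. Now $\mathbb E[\sum x_{jI_j}\mid\pi]=\lambda\sum x_{j\pi(j)}$. Apply Jensen's inequality and symmetrization. ∎

**Theorem 1.** *Let $U\in\mathbb R^{N\times d}$ have orthonormal columns, each with sum zero. Suppose all $v\in\mathcal V\subset\mathbb C^N$ satisfy $\|v\|_\infty\le b$ and $\|v\|^2\le N\sigma^2$. If $\mathcal J$ is the Dudley integral of $\mathcal V$ in $\ell_\infty$, then*
$$\big\|\sup_{v\in\mathcal V}\|U^TP^Tv\|\big\|_{L_r}\lesssim\sigma\sqrt d+\mathcal J+b\sqrt r.\tag{7}$$
*For a single $v\in\mathcal V$ and any $s\ge1$ with $\sigma^2e^{s-1}\le b^2$,*
$$\|U^TP^Tv\|_{L_r}^2\lesssim(d\sigma^2e^s+rb^2)/s.\tag{8}$$

*Proof.* Let $u_j$ be the rows of $U$. By Lemma 1, we may replace $U^TP^Tv$ by $\sum\omega_jv_{I_j}u_j$.

For (7), apply (5) conditionally to the matrices $U^T\operatorname{diag}(v_{I_j})$. It remains to bound $\Gamma$, where $\Gamma^2=\sup_v\sum\|u_j\|^2|v_{I_j}|^2$. Given the $I_j$, the process $\sum\omega_j\|u_j\|^2|v_{I_j}|^2$ has sub-Gaussian increments in the metric $2\Gamma\|v-v'\|_\infty$, and standard deviations at most $\Gamma b$. As in [15], symmetrization and Dudley's bound give
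$$\|\Gamma^2\|_{L_r}\le d\sigma^2+C(\mathcal J+b\sqrt r)\|\Gamma^2\|_{L_r}^{1/2}.$$
Solving this inequality proves (7).

For (8), assume that $v$ is real and $b=1$, and put $\xi_j=\omega_jv_{I_j}$. Treating $|t|\le s/2$ and $|t|>s/2$ separately gives
$$\mathbb Ee^{t\xi_j}\le1+\sigma^2(\cosh t-1)\le e^{Ct^2/s}.$$
Split $Z=\|U^T\xi\|^2$ into its diagonal part $Z_1=\sum\xi_j^2\|u_j\|^2$ and the remainder $Z_2$. Convexity gives $\mathbb Ee^{sZ_1}\le\exp(d\sigma^2e^s)$, so $\|Z_1\|_{L_r}\lesssim(d\sigma^2e^s+r)/s$. Decoupling with an independent copy $\xi'$ gives
$$\|Z_2\|_{L_r}\le4\|\langle\xi',UU^T\xi\rangle\|_{L_r}\lesssim\sqrt{r/s}\,\|Z\|_{L_r}^{1/2}.$$
Solving for $\|Z\|_{L_r}$ proves (8). ∎

The next lemma says that a small random sample becomes unpredictable, in every order, after a few deletions.

Draw $I_1,\dots,I_t$ uniformly without replacement from a set $\mathcal X$ of size $N$ or $N-1$, and fix an alphabet $\mathcal A$. To each finite word over $\mathcal X\times\mathcal A$, assign in advance a subset of $\mathcal X$, called its *trap*. A *run* is a sequence $(j_1,a_1),\dots,(j_k,a_k)$ with distinct $j_s\in[t]$ and letters $a_s\in\mathcal A$. Step $s$ is *trapped* if $I_{j_s}$ lies in the trap of the word $(I_{j_i},a_i)_{i<s}$. Otherwise it is *free*.

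**Lemma 2.** *Suppose $t,|\mathcal A|\le N^{1/100}$ and every trap has at most $N^{7/8}$ elements. With probability at least $1-e^{-p}$, there is a set $\mathcal E\subset[t]$ with $|\mathcal E|\le30p/\log N$ such that, for every run avoiding $\mathcal E$ and all $b_1\ge\dots\ge b_k\ge0$,*
$$\sum_sb_s\le2\sum_{s\text{ free}}b_s.\tag{9}$$

*Proof.* Call a nonempty run deficient if at least half of its steps are trapped. Let $\mathcal E$ be the set of indices used by a maximal family of disjoint deficient runs.

A family of total length $k$ is specified by its indices, letters, break points and trapped steps. There are at most $(4N^{1/50})^k$ specifications. Revealing the draws in the specified order shows that each occurs with probability at most $(2N^{-1/8})^{k/2}$. Hence $\mathbb P\{|\mathcal E|\ge k\}\le N^{-k/30}$ for every $k\ge1$.

By maximality, at least half the steps in every prefix of a run avoiding $\mathcal E$ are free. Summation by parts gives (9). ∎

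Our last tool removes the logarithm from matrix Bernstein for incoherent tight frames. Related spectral estimates appear in Kunisky [16] and Yang [10]. Three-term recurrences of the kind used below are familiar from random matrix theory [17].

**Theorem 2.** *Fix $c>0$. Let $f_1,\dots,f_n\in\mathbb C^d$ satisfy $\sum f_if_i^*=\alpha^{-1}I$, where $\alpha=d/n$, and $|f_i^*f_j-1_{i=j}|\le\mu=n^{-c}$. Let $\eta_i$ be independent Bernoulli variables with mean $\theta\ge\alpha$. Then*
$$\mathbb E\Big\|\sum(\eta_i-\theta)f_if_i^*\Big\|\le C(c)\sqrt{\theta/\alpha}.$$

*Proof.* Assume that $n$ is large and $\theta<1$. Put
$$\kappa=\sqrt{\alpha/\theta},\quad\xi_i=\kappa(\eta_i-\theta),\quad R_i=f_if_i^*,\quad X=\sum\xi_iR_i.$$
Then $\xi_i^2=a\xi_i+b$, where $a=\kappa(1-2\theta)$ and $b=\alpha(1-\theta)$. Let $q=2\lceil\log n\rceil$ and $r=\log^3n$. Let $\nu_i$ be the spectral measure of $X$ at $f_i$. Its mass is at most 2.

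*Step 1: a local estimate.* We show that, for each $i$,
$$\nu_i\{|x|\ge12\}\le1/q\quad\text{with probability at least }1-e^{-r}.\tag{10}$$
For $l=O(\log\log n)$, define $W_0=I$ and
$$W_l=\sum_{i_1,\dots,i_l\text{ distinct}}\xi_{i_1}\cdots\xi_{i_l}R_{i_1}\cdots R_{i_l}.$$
Color the indices independently and uniformly with $l$ colors, and let $X_s$ be the part of $X$ with color $s$. Then $W_l$ is $l^l$ times the average of $X_1\cdots X_l$ over colorings.

For a fixed coloring, the $X_s$ are independent. For $t\ge\log n$, the matrix and scalar Bernstein inequalities give
$$\|X_s\|_{L_t}+\|X\|_{L_t}\lesssim t,\qquad\|f_k^*X_sw\|_{L_t}\lesssim t\mu\|w\|,\tag{11}$$
where $w$ is fixed and $k$ does not have color $s$. If $l\ge2$, the index $i$ misses either the first or the last color. Since $(Clr)^{O(l)}=n^{o(1)}$, it follows that
$$\|f_i^*W_lf_i\|_{L_r}\le\mu n^{o(1)}\qquad(l\ge2).\tag{12}$$

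Expand $XW_l=\sum_k\xi_kR_kW_l$. The terms in which $k$ is a new index give $W_{l+1}$. For repeated indices, use
$$R_k^2=R_k+(\|f_k\|^2-1)R_k,\qquad R_kGR_k=(f_k^*Gf_k)R_k.$$
In the main term with $k=i_1$, substitute $\xi_k^2=a\xi_k+b$ and
$$b\sum_{k\notin\{i_2,\dots,i_l\}}R_k=(1-\theta)I-b\sum_{s\ge2}R_{i_s},$$
and use the same two identities again. This yields
$$XW_l=W_{l+1}+aW_l+b_lW_{l-1}+\mathrm{Err}_l,$$
where $b_1=1-\theta$ and $b_l=(1-\theta)(1-\alpha)$ for $l\ge2$.

The error consists of at most $2l$ sums. After coloring, each is at most $l^l$ times an average of matrices of the form
$$\Big(\sum_{k\text{ of one color}}\chi_k\gamma_kR_k\Big)\times(\text{a product of at most }l\text{ matrices }X_s).$$
Here $\chi_k$ is $\xi_k^2$ or $-b\xi_k$. The scalar $\gamma_k$ is either $\|f_k\|^2-1$, or $f_k^*Gf_k$ with $G$ a nonempty product of $X_s$ of distinct other colors. Since $\sum\xi_k^2R_k=aX+(1-\theta)I$, the bracket has norm at most $(\|X\|+1)\max|\gamma_k|$. By (11) and Hölder's inequality, $\|\mathrm{Err}_l\|_{L_{2r}}\le\mu n^{o(1)}$.

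Define $\phi_0=1$, $\phi_1=x$ and $\phi_{l+1}=(x-a)\phi_l-b_l\phi_{l-1}$. The recurrence gives
$$\|W_l-\phi_l(X)\|\le(\|X\|+2)^l\sum_{s<l}\|\mathrm{Err}_s\|.$$
Together with (12), this shows that $\int\phi_l\,d\nu_i\le1$ with probability at least $1-e^{-r}$ when $l\ge2$.

By induction, $|\phi_l|\le5^l$ on $[-3,3]$. Outside that interval, $\phi_l/\phi_{l-1}$ has the sign of $x$ and modulus at least $|x|-2$. For even $l$ we obtain $10^l\nu_i\{|x|\ge12\}\le1+2\cdot5^l$. The least even $l$ with $2^l\ge3q$ gives (10).

*Step 2: the norm.* Let $\nu_i^+$ and $\nu_i^-$ be $\nu_i$ with $\eta_i$ set to 1 and 0. The two corresponding matrices differ by $\kappa R_i$. Telescoping the difference of their powers gives
$$\mathbb E\operatorname{tr}X^q=\sum_i\mathbb E\,\xi_if_i^*X^{q-1}f_i=b\sum_i\mathbb E\iint\sum_{s+t=q-2}x^sy^t\,d\nu_i^+(x)\,d\nu_i^-(y).$$
The integrand is at most
$$q\,24^q+x^{q-2}(2+q1_{|y|\ge12})+y^{q-2}(2+q1_{|x|\ge12}).$$
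If both measures satisfy (10), the integral is at most $4q\,24^q+5\int x^{q-2}\,d(\nu_i^++\nu_i^-)$. The opposite event has probability at most $e^{-r}/(\theta(1-\theta))$. Since $\|X\|\le n$ always, these events contribute at most 1 in total.

Next, $\kappa^2\sum\eta_iR_i=I+\kappa X$ implies
$$b\sum_i\mathbb E\int x^{q-2}\,d(\nu_i^++\nu_i^-)\le\mathbb E\operatorname{tr}\big[(2I+\kappa X)X^{q-2}\big].$$
Finally, $10x^{q-2}+5|x|^{q-1}\le x^q/2+12^q$. Hence $\mathbb E\operatorname{tr}X^q\le12dq\,24^q$, and $\mathbb E\|X\|\lesssim1$. ∎

## 3. PERFORMANCE ANALYSIS

**Theorem 3.** *Let $1\le d\le N$ and $0<\epsilon,\delta\le1/4$. Let $\Phi$ and $D$ be given by (2) and (3).*

*(i) If $M\ge\min\{N,C\epsilon^{-2}D\}$, then $\Phi$ is a $(d,\epsilon,\delta)$-embedding. Here $C$ depends only on $c_0$.*

*(ii) Let $F$ be the FFT or Type-II DCT of any length, or the WHT with $N$ a power of two. If $\Phi$ is a $(d,\epsilon,\delta)$-embedding, then $M\ge c\min\{N,\epsilon^{-2}D\}$ for an absolute constant $c>0$.*

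*Proof of (i).* The operator is an isometry when $M=N$, which also covers bounded $N$. The DC component is always preserved exactly. Since $D$ increases with $d$, we may replace $V$ by its projection onto the vectors with sum zero. Let $U$ be an orthonormal basis matrix of $V$, with rows $u_j$.

Put $n=N-1$, and let $A$ be $\sqrt n$ times the last $n$ rows of $F$. Then
$$|A_{ij}|^2\le c_0,\qquad A\mathbf 1=0,\qquad AA^*=nI.$$
The matrix $Y=APU$ satisfies $Y^*Y=nI$. We write $Y_T$ for its restriction to a set $T$ of rows.

It is enough to treat independent sampling. Let $S=\{i:\eta_i=1\}$, where the $\eta_i$ are independent Bernoulli variables of mean $\theta$. Put $m=\theta n$ and $\Delta=\operatorname{diag}(\eta_i-\theta)$. We prove that, for $m\ge D$,
$$Z:=\|Y^*\Delta Y\|\lesssim\sqrt{mD}\quad\text{with probability }1-O(e^{-p}).\tag{13}$$
To see that this suffices, give the rows independent uniform marks in $[0,1]$. Except with probability $2e^{-c\epsilon^2M}$, the set of the $M-1$ smallest marks lies between the independent samples of rates $\min\{1,(1\pm\epsilon/3)(M-1)/n\}$. The matrix $Y_S^*Y_S$ is monotone in $S$. Thus (13), with $p$ increased by a constant, gives (i).

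Below, *likely* means with probability $1-O(e^{-p})$.

**Case 1: $d,p\le N^{1/1000}$.**

*Step 1: removing a few coordinates.* This step is a quantitative relative of Bourgain's $\Lambda(p)$ theorem [18]. It uses the standard exponential-weights potential; see [19] for entropic descent in the study of restricted isometries.

Let $J=\{j:\|u_j\|^2\ge dN^{-1/100}\}$, so $|J|\le N^{1/100}$. Stack $\pm\operatorname{Re}A$ and $\pm\operatorname{Im}A$ into a real $4n\times N$ matrix $B$ with columns $B_l$. Then $\|B\|^2\le2n$.

Let $\mathcal R$ be the set of probability vectors $\rho\in\mathbb R^{4n}$ with $\|\rho\|_\infty\le N^{-1/4}$. Put
$$H(\rho)=\sum\rho_i\log(4n\rho_i),\qquad\Psi(z)=\max_{\rho\in\mathcal R}\{\langle\rho,z\rangle-H(\rho)\},$$
and let $\rho(z)$ be the maximizer. We have $\Psi(0)=0$. By Pinsker's inequality, $H$ is 1-strongly convex in $\ell_1$, so
$$\Psi(z+y)\le\Psi(z)+\langle\rho(z),y\rangle+\tfrac12\|y\|_\infty^2.\tag{14}$$

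Apply Lemma 2 to $(\pi(j))_{j\in J}$. The letters are 0 and the signed powers of two with modulus in $[1/N,1]$. The trap of a word $(l_s,a_s)_s$ is
$$\Big\{l:\ \big|\big\langle\rho\big(\textstyle\sum_sa_sB_{l_s}\big),B_l\big\rangle\big|>N^{-1/20}\Big\}.$$
It has at most $2N^{0.85}$ elements, because $\|B^T\rho\|^2\le2N^{3/4}$ on $\mathcal R$. Let $\mathcal E\subset J$ be the resulting exceptional set.

Given $\rho\in\mathcal R$, put $g_j=\langle\rho,B_{\pi(j)}\rangle$. Run through the $j\in J\setminus\mathcal E$ with $|g_j|\ge N^{-1/100}$, in decreasing order of $|g_j|$. Give each trapped step the letter 0. Give each free step the letter $a_j$ that has the sign of $g_j$ and satisfies $|g_j|/(2c_0)<|a_j|\le|g_j|/c_0$. By (14),
$$\sum a_jg_j-H(\rho)\le\Psi\Big(\sum a_jB_{\pi(j)}\Big)\le1+\tfrac12\sum a_jg_j.$$
The omitted $g_j^2$ sum to at most 1, so (9) gives
$$\sum_{j\in J\setminus\mathcal E}g_j^2\lesssim1+H(\rho).\tag{15}$$

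Write $Y=Y_0+Y_1$, where $Y_1$ is the contribution of the rows of $U$ indexed by $\mathcal E$. Let $\|z\|_{(k)}$ be the mean of the $k$ largest moduli in $z$. We claim that it is likely that
$$\|Y_0u\|_{(k)}\lesssim\sqrt{\log(en/k)}\quad\text{for all unit }u\in\mathbb C^d\text{ and }N^{1/4}\le k\le n.\tag{16}$$
For the part of $Uu$ on $J\setminus\mathcal E$, separate real and imaginary parts. Then apply (15) and Cauchy–Schwarz with $\rho$ uniform on $k$ rows of $B$.

For the part $x$ of $Uu$ outside $J$, apply Lemma 1 and (4) in the norm $\|\cdot\|_{(k)}$. Each coordinate of the signed sum is sub-Gaussian, so its mean norm is $O(\sqrt{\log(en/k)})$. The weak variance is at most $1/k$. With $r=p+4d+\log N$, the other terms in (4) are $O(\sqrt{r/k}+r\sqrt d\,N^{-1/200})=O(1)$. A union bound over $k$ and a $1/2$-net of the unit sphere proves (16).

*Step 2: small sets of rows.* Apply (8) with $s=1$ to $v=A^*w$, where $w$ ranges over nets of sparse unit vectors. It is likely that
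$$\|Y_T\|^2\lesssim D+\log N\quad\text{whenever }|T|\le1+30p/\log N.\tag{17}$$
A union bound over the sampled rows alone shows that it is likely that
$$\max_{i\in S}\|Y_{\{i\}}\|^2\le\Lambda:=C(D+\log m).\tag{18}$$
Each row of $Y_1$ has squared norm at most $c_0|\mathcal E|$. After adjusting constants, (17) and (18) therefore hold for $Y_0$ too. Denote the rows of $Y_0$ by $y_i$.

*Step 3: the term $Y_0^*\Delta Y_0$.* We separate small and large entries, as in covariance estimation [20]. Fix $P$, a unit vector $u$, and $z=Y_0u$. By (16), there is $\tau=C\sqrt{\log N}$ such that
$$\#\{i:|z_i|>\tau\}\le N^{1/4},\qquad\sum_{|z_i|\le13\tau}e^{|z_i|^2/C'}\lesssim n.\tag{19}$$
Let $T_u=\{i:|z_i|>13\tau\}$. By Bernstein's inequality, it is likely that
$$\Big|\sum_{i\notin T_u}(\eta_i-\theta)|z_i|^2\Big|\lesssim\sqrt{m(d+p)}+d+p$$
for all $u$ in a $1/4$-net. By (17), $|z_i|^2\lesssim N^{1/500}$. Hence $\theta\sum_{T_u}|z_i|^2\lesssim\sqrt m$, and it remains to bound the sum over $S\cap T_u$.

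Suppose first that $m\ge N^{1/100}/2$. It is likely that $|S\cap T_u|\lesssim\theta N^{1/4}+d+p$ throughout the net. The remaining sum is then $O(\sqrt m)$.

Otherwise, it is likely that $|S|\le N^{1/100}$. Condition on $|S|$, order $S$ at random, and apply Lemma 2 again. The letters are the numbers $\zeta/\Lambda$, where $\zeta$ is a Gaussian integer with $|\zeta|\le\sqrt\Lambda+1$. A word $(i_s,a_s)_s$ defines the vector $w=\sum a_sy_{i_s}^*$. Its trap is $\{i:|y_iw|>2\tau\}$ if $\|w\|\le2$, and is empty otherwise. These traps are small enough by (19). Let $\mathcal E'\subset S$ be the exceptional rows.

Run through $(S\cap T_u)\setminus\mathcal E'$ in decreasing order of $|z_i|$. Give each trapped step the letter 0. Give each free step the letter $\zeta/\Lambda$, with $\zeta$ nearest to $z_i$. At a free step with $\|u-w\|\le1$, we have $|y_i(u-w)-\zeta|\le3\tau\le|\zeta|/4$. By (18),
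$$\|u-w-\zeta y_i^*/\Lambda\|^2\le\|u-w\|^2-|\zeta|^2/(2\Lambda).$$
Since $w$ starts at 0, the condition $\|u-w\|\le1$ persists, and the free steps have $\sum|\zeta|^2\le2\Lambda$. By (9), the whole run has $\sum|z_i|^2\lesssim\Lambda$.

If $\mathcal E'$ is nonempty, then $\log N\le30p$, and (17) bounds its contribution by $O(D)$. In both ranges of $m$, it is therefore likely that
$$\|Y_0^*\Delta Y_0\|\lesssim\sqrt{mD}.\tag{20}$$

*Step 4: the terms containing $Y_1$.* We may assume $\mathcal E\ne\emptyset$. Then $\log N\le30p$, so every row satisfies $\|y_i\|^2\lesssim D$. Let $G$ consist of the columns of $AP$ indexed by $\mathcal E$. Since $Y_1$ is $G$ times a contraction, it suffices to bound $G^*\Delta G$ and $Y_0^*\Delta G$.

Let $z=Gx$, with $x$ in a $1/4$-net of the unit sphere of $\mathbb C^{\mathcal E}$. There are $e^{O(p)}$ such vectors, and each has $\|z\|^2\le n$ and $\|z\|_\infty^2\lesssim K$. By Bernstein's inequality, it is likely that
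$$\|G^*\Delta G\|\lesssim\sqrt{mKp}+Kp\lesssim\sqrt{mD}.$$
With (20), this gives $\|G_S\|^2+\|(Y_0)_S\|^2\lesssim m$.

For each $z$ we have $\mathbb E_S\|Y_0^*\Delta z\|^2\lesssim mD$. Symmetrization in probability gives, conditionally on $P$,
$$\mathbb P\Big\{\max_z\|Y_0^*\Delta z\|>C\sqrt{mD}+2t\Big\}\le4\,\mathbb P\Big\{\max_z\Big\|\sum_{i\in S}\omega_iz_iy_i^*\Big\|>t\Big\}.$$
On the likely event above, each signed sum has mean norm $O(\sqrt{mD})$ and weak variance $O(Km)$. The sign version of (4) and a union bound allow $t\lesssim\sqrt{mD}+\sqrt{Kmp}$. This proves (13) in Case 1.

**Case 2: $\max\{d,p\}>N^{1/1000}$.**

Replace $p$ by $\max\{p,\sqrt d\}$, which at most triples $D$. Then $p\ge N^{1/2000}$, so $p$ and $K$ exceed every fixed power of $\log N$ used below.

*Step 1: the mean over $S$.* Permutation invariance gives $\mathbb E\,PUU^TP^T=\frac dn(I-\mathbf 1\mathbf 1^T/N)$, and hence $\mathbb EYY^*=dI$. Apply (6) to $\|U^TP^Tv\|$, where $v$ is a sum or difference of real or imaginary parts of two rows of $A$. By polarization, it is likely that
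$$|(YY^*)_{ij}-d1_{i=j}|\lesssim\sqrt{dp}+p\quad\text{for all }i,j.$$
If $p\le d^{2/3}$, Theorem 2 applies to the columns of $Y^*/\sqrt d$ and gives $\mathbb E_SZ\lesssim\sqrt{md}$. If $p>d^{2/3}$, then $(d+p)\log N\le pK$, and matrix Bernstein suffices. In either case,
$$\mathbb E_SZ\lesssim\sqrt{mD}.\tag{21}$$

*Step 2: subsets of the sample.* Put $s=1+L/4000$ and $h_0=\lceil12000\,c_0p\rceil$. We show that, with probability at least $1-e^{-2p}$ over $P$ and $S$,
$$\|Y_T\|^2\le C_1\big(\sqrt{md}+K\max\{|T|,h_0\}\big)\quad\text{for all }T\subset S.\tag{22}$$
Fix $h\ge h_0$, and let $\mathcal V=\{A^*w:\|w\|\le1,\ \|w\|_1\le\sqrt h\}$. Maurey's empirical method, as used in [15], bounds its $\ell_\infty$ entropy at radius $t$ by $O(ht^{-2}\log^2N)$. Using the volume bound for $t<1/N$, its Dudley integral is $O(\sqrt h\log^2N)$.

Take a net inside $\mathcal V$ of radius $t_0=\sqrt{h/L}$ and size $\exp(O(\log^3N))$. For $v\in\mathcal V$, choose a nearest net point $\tilde v$. Let $v'$ keep the entries of $\tilde v$ with modulus above $2t_0$, and set the others to zero.

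The differences $v-v'$ satisfy $\|v-v'\|_\infty\le3t_0$ and $\|v-v'\|^2\le4N$. Their Dudley integral is still $O(\sqrt h\log^2N)$. By (7), except with probability $e^{-3p}$,
$$\sup_v\|U^TP^T(v-v')\|^2\lesssim d+h\log^4N+pt_0^2\lesssim d+Kh.\tag{23}$$

Now fix $v'\ne0$, and put $\sigma^2=\|v'\|^2/N\le1$. Since $e^{s-1}\le h$, we can apply (8) with $b^2=c_0h$. Except with probability $e^{-3p}$,
$$\|U^TP^Tv'\|^2\lesssim d\sigma^2e^s+Kh.\tag{24}$$

The randomness of $S$ controls $\sigma$. Suppose $v'$ arises from $v=A^*w$ with $w$ supported on $S$. Then $\operatorname{Re}\langle v',v\rangle\ge\|v'\|^2/2$. So the fixed vector $g=Av'/N$ satisfies $\sum_{i\in S}|g_i|^2\ge\sigma^4/4$. On the other hand,
$$\|g\|^2\le\sigma^2,\qquad\|g\|_\infty\le\frac{\sqrt{c_0}\,\|v'\|_1}{N}\le\frac{\sqrt{c_0}\,\sigma^2}{2t_0}.$$
If $\sigma^2\ge4\theta e^{s+1}$, Chernoff's bound shows that this event has probability at most
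$$(4e\theta/\sigma^2)^{t_0^2/c_0}\le e^{-sh/(c_0L)}\le e^{-3p}.$$

Take a union bound over the net and the at most $n$ relevant values of $h$. Every $v'$ that arises from $S$ then has $\sigma^2<4\theta e^{s+1}$, so
$$d\sigma^2e^s\le d\sigma e^s\lesssim\sqrt{md}\,\sqrt{d/n}\,e^{3s/2}\lesssim\sqrt{md}.$$
A unit vector supported on $h$ coordinates has $\ell_1$ norm at most $\sqrt h$. Thus (23) and (24) give (22).

*Step 3: truncation.* Taking suprema over $z=Yu$ with $\|u\|=1$, define
$$Z'=\sup_z\Big|\sum_i(\eta_i-\theta)\min\{|z_i|^2,C_1K\}\Big|,\qquad Z''=\sup_z\sum_{i\in S}(|z_i|^2-C_1K)_+.$$
Then $|Z-Z'|\le Z''+\mathbb E_SZ''$. Applying (22) to $T=\{i\in S:|z_i|^2>C_1K\}$ gives
$$Z''\le C_1(\sqrt{md}+Kh_0)\lesssim\sqrt{mD}.$$
For all $P$ outside a set of probability $e^{-p}$, (22) fails with conditional probability at most $e^{-p}$. Since $Z''\le n$ always, these $P$ also satisfy $\mathbb E_SZ''\lesssim\sqrt{mD}$.

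By (21), it is now likely that $\mathbb E_SZ'\lesssim\sqrt{mD}$. The summands in $Z'$ are bounded by $C_1K$, and their weak variance is at most $C_1Km$. By (4), it is likely that $Z'\lesssim\sqrt{mD}+\sqrt{pKm}+pK$. This proves (13), and with it (i). ∎

Part (ii) is proved in Section 4. The two parts give the best possible form of Theorem 2(i) in [1].

**Corollary 1.** *Let $F$ be one of the three transforms in Theorem 3(ii), let $\epsilon\le1/4$, and let $Q\ge\max\{N,4\}$. Consider the least $M$ for which (2) preserves all squared distances in any given set of $Q$ points within $1\pm\epsilon$, with probability at least $1-1/Q$. This $M$ has order*
$$\min\Big\{N,\ \frac{\log^2Q}{\epsilon^2\log N}\Big\}.$$

*Proof.* For the upper bound, use $d=1$, $\delta=Q^{-3}$ and a union bound over pairs. For the lower bound, every nonzero vector is a difference of two points in some such set. Hence $\Phi$ must be a $(1,\epsilon,1/Q)$-embedding. ∎

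## 4. WORST-CASE EXAMPLES

The term $pK$ comes from two rare events occurring together. The permutation assembles a short rectangular pulse, and the sample then misjudges the concentrated spectrum of that pulse. For the WHT, the pulse is the subgroup indicator behind the coupon-collector example in [7].

*Proof of Theorem 3(ii).* The bound (1) applies, counting a complex row as two real rows. We may therefore assume $p^2/L\ge C_2(d+p)$ and $M\le c_2N$, where $C_2$ is large and $c_2$ is small. Put $n=N-1$ and $m=M-1$. Then (1) gives $m\gtrsim p$. Also $p\ge C_2L$ and $p\ge\sqrt{C_2d}$, so $\log N\le p/16$.

Let $k$ be the largest power of two not exceeding $p/(4L)$. Then $C_2/8\le k\lesssim m$. Set
$$x=k^{-1/2}(\underbrace{1,\dots,1}_{k},0,\dots,0)^T.$$
If $k\le d$, let $V$ be spanned by the first $d$ coordinate vectors. Otherwise, let $V$ be any $d$-dimensional subspace containing $x$. In both cases,
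$$\mathbb P\{x\in PV\}\ge\binom{\max\{d,k\}}{k}\Big/\binom Nk\ge e^{-kL}\ge e^{-p/4}.\tag{25}$$

Put $g_i=|(Ax)_i|^2$, so that $\sum g_i\le n$. There is a set $T$ of $t=\lfloor N/(8k)\rfloor$ rows on which $g_i\ge k/4$. For the FFT and DCT, take the frequencies $1,\dots,t$, whose phases on the pulse have modulus at most $\pi/4$. For the WHT, there are $N/k-1$ nonconstant rows that equal $N^{-1/2}$ throughout the pulse. The mean of $g_i$ outside $T$ is at most 2.

On the event $x\in PV$, the embedding property forces $\sum_{i\in S}g_i$ into a fixed interval of length $2\epsilon m$. Here $S$ is a uniform $m$-subset. We bound the probability of missing this interval from below.

Order $T$ and its complement at random. Let $\Sigma_j$ be the sum of $g_i$ over the first $j$ elements of $T$ and the first $m-j$ elements of the complement. It has the law of $\sum_Sg_i$ given $|S\cap T|=j$. Put
$$\lambda=mt/n\asymp m/k,\qquad w=\lfloor16\epsilon m/k\rfloor+1,\qquad j_0=\lceil\lambda\rceil,\qquad j_1=j_0+w.$$
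Our choice of $C_2$ and $c_2$ ensures $j_1\le\min\{t,m\}$. By Markov's inequality, with probability at least $1/2$,
$$\Sigma_{j_1}-\Sigma_{j_0}\ge wk/4-4w\ge wk/8>2\epsilon m.$$
Hence the probabilities that $\Sigma_{j_0}$ and $\Sigma_{j_1}$ miss the interval add up to at least $1/2$.

Write the hypergeometric law as that of two independent binomials of rate $\theta=m/n$, conditioned on their sum. The standard bound
$$\mathbb P\{\mathrm{Bin}(t,\theta)=j\}\ge\frac1{t+1}\exp\Big(-\frac{(j-t\theta)^2}{t\theta(1-\theta)}\Big)$$
then gives $\mathbb P\{|S\cap T|=j\}\ge N^{-2}e^{-4(j-\lambda)^2/\lambda}$ for $j=j_0,j_1$. Combining this with (25) and the independence of $P$ and $S$, we get
$$e^{-p}\ge\tfrac12\,e^{-p/4}N^{-2}\exp(-C-C\epsilon^2m/k).$$
Since $p$ is large and $N^{-2}\ge e^{-p/8}$, it follows that $m\gtrsim\epsilon^{-2}kp\gtrsim\epsilon^{-2}D$. ∎

The same example separates permutation from sign flipping. Replace $P$ in (2) by a diagonal matrix of random signs. The pulse then lies in the transformed subspace with probability 1 if $k\le d$, and at least $2^{-k}$ otherwise. For $p\ge C\log N$, the argument above applies with $k\asymp d+p$ and gives $M\gtrsim\min\{N,\epsilon^{-2}(d+p)p\}$. For instance, take constant $\epsilon$ and $p=\sqrt d$, with $C^2\log^2N\le d\le N^{2/3}$. Signs then need $\Omega(d^{3/2})$ rows, while a permutation needs $O(d)$.

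## 5. CONCLUSIONS

We have determined the order of the number of rows needed by the permuted and uniformly sampled FFT, DCT and WHT, for every subspace dimension and all $\epsilon,\delta\le1/4$. These operators match the Gaussian order whenever $\log(1/\delta)\lesssim L+\sqrt{dL}$, where $L=\log(eN/d)$. Beyond that point the cost is quadratic in $\log(1/\delta)$, until it reaches $N$.

The constants in the proofs are large and have not been optimized. The lower bound in Corollary 1 uses the success probability $1-1/Q$ of [1], and it makes no claim about embedding $Q$ points with constant probability.

## 6. REFERENCES

[1] L. Gan, T. T. Do, and T. D. Tran, "Fast dimension reduction through random permutation," in *Proc. IEEE ICIP*, 2010.

[2] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[3] D. Kane, R. Meka, and J. Nelson, "Almost optimal explicit Johnson–Lindenstrauss families," in *Proc. RANDOM*, 2011.

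[4] J. Nelson and H. L. Nguyễn, "Lower bounds for oblivious subspace embeddings," in *Proc. ICALP*, 2014.

[5] N. Ailon and B. Chazelle, "Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform," in *Proc. STOC*, 2006.

[6] F. Krahmer and R. Ward, "New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property," *SIAM J. Math. Anal.*, vol. 43, 2011.

[7] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.

[8] S. Chenakkod, M. Dereziński, X. Dong, and M. Rudelson, "Optimal embedding dimension for sparse subspace embeddings," in *Proc. STOC*, 2024.

[9] R. Chiclana, "Randomly permuted orthogonal products and fast dimension reduction," arXiv:2608.18557, 2026.

[10] Y. Yang, "Subspace embeddings with the rerandomized SRHT," arXiv:2609.13946, 2026.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

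[12] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[13] R. Adamczak, D. Chafaï, and P. Wolff, "Circular law for random matrices with exchangeable entries," *Random Structures Algorithms*, vol. 48, 2016.

[14] L. Dümbgen, "Symmetrization and decoupling of combinatorial random elements," *Statist. Probab. Lett.*, vol. 39, 1998.

[15] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[16] D. Kunisky, "Generic MANOVA limit theorems for products of projections," preprint, 2023.

[17] O. N. Feldheim and S. Sodin, "A universality result for the smallest eigenvalues of certain sample covariance matrices," *Geom. Funct. Anal.*, vol. 20, 2010.

[18] J. Bourgain, "Bounded orthogonal systems and the Λ(p)-set problem," *Acta Math.*, vol. 162, 1989.

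[19] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[20] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles," *J. Amer. Math. Soc.*, vol. 23, 2010.
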